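# Clearance in Distance-Constrained Unlabeled Multi-Agent Pathfinding: A Tight Factor of Two, and an Exact Algorithm for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distance-$r$ Independent Unlabeled Multi-Agent Pathfinding, identical agents travel between two vertex sets of a connected graph, and no two may ever come within distance $r$. Feasibility is PSPACE-complete, so we ask how much of the radius a polynomial-time planner must give up. On general graphs the answer is exactly one half, unless P = PSPACE. *(i)* If the starts are pairwise more than $2r$ apart, and so are the targets, then a plan of radius $r$ exists and can be found in polynomial time. For $n$ agents, its makespan is within an additive $O((r+1)n^3)$ of optimal. *(ii)* For every fixed $r\ge1$, it is PSPACE-hard to distinguish instances with a plan of radius $2r-1$ from instances with no plan of radius $r$. *(iii)* On trees nothing has to be given up: we decide feasibility and construct a plan in polynomial time, with both $r$ and $n$ part of the input. This proves a conjecture of Hoang on distance-constrained token sliding.

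## 1 Introduction

*Multi-Agent Pathfinding (MAPF)* asks for collision-free routes for a team of agents on a graph. In its *unlabeled* version any agent may take any target, and network flow gives optimal plans (Yu and LaValle 2013). Physical robots, however, need a safety margin. Suzuki, Tamura, and Okumura (2026) model it by Distance-$r$ Independent Unlabeled MAPF ($r$IUMAPF), in which agents stay more than $r$ apart throughout the plan.

The margin is expensive: feasibility is PSPACE-complete already for $r=1$ (Křišťan and Svoboda 2025). Accordingly, Suzuki et al. propose an integer program, a compression whose size bound on general graphs is exponential in the number of agents, and a complete search. None of these solves the problem in guaranteed polynomial time.

Unlike a vertex conflict, a margin can be partly sacrificed. This suggests a question that has no counterpart in classical MAPF. *If an instance can be solved with radius $R$, what radius can an efficient planner guarantee?*

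We answer it for every $R$, and we show that the loss disappears on trees.

*(i)* Radius $\lfloor R/2\rfloor$ is attainable in polynomial time on every connected graph. The makespan exceeds the optimum by an amount independent of the size of the graph (Theorem 1).

*(ii)* For any fixed $R\ge 1$, radius $\lfloor R/2\rfloor+1$ cannot be guaranteed unless P = PSPACE (Theorem 2). Hence the best approximation ratio for the clearance of an instance is exactly two, even on graphs of maximum degree three (Corollary 1).

*(iii)* On trees, where every passage is a narrow corridor, $r$IUMAPF is solvable exactly in polynomial time for all $r\ge1$ and any number of agents. The same holds on distance-hereditary graphs for $r\ge2$ (Theorem 3). The case of trees settles a conjecture of Hoang (2023).

After the definitions and related work, we treat these three results in turn. Complete proofs are in the appendix.

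## 2 Preliminaries

**Notation.** Let $G=(V,E)$ be a finite, simple, connected graph with $N=|V|$ and shortest-path distance $\mathrm{dist}$. We write $[i,j]$ for $\{i,\dots,j\}$. A vertex set is *distance-$r$ independent* if any two of its vertices are more than $r$ apart.

**Problem Definition.** An instance consists of $G$ and sets $S,T\subseteq V$ with $|S|=|T|=n\ge2$. A *configuration* places $n$ agents on vertices, and we identify it with the set of occupied vertices. In one *step*, every agent stays or moves to a neighbor.

An *$r$-plan* is a sequence of steps from $S$ to $T$ in which every configuration is distance-$r$ independent. Its *makespan* is its number of steps. It is *sequential* if only one agent moves in each step. The problem $r$IUMAPF asks for an $r$-plan. The *clearance* of an instance is the largest pairwise distance that can be maintained:
$$\mathrm{cl}(G,S,T)=1+\max\{r : \text{an $r$-plan exists}\}.$$

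The *bottleneck distance* $\ell(S,T)$ is the minimum, over bijections $g:S\to T$, of $\max_s \mathrm{dist}(s,g(s))$. It is a lower bound on the makespan of every plan.

## 3 Related work

**Separation Assumptions.** For unlabeled discs in the plane, sufficient spacing among starts and targets makes planning tractable (Adler et al. 2015; Solovey et al. 2015). Later work reduces the spacing required (Banyassady et al. 2022; Farhana, Filtser, and Goldshtein 2026). Without spacing, geometric versions are PSPACE-hard (Solovey and Halperin 2016).

Turpin et al. (2014) combine a lexicographic bottleneck assignment with a priority order on the robots. Lemma 1 adapts their idea to graph distances. Our contributions on general graphs are the additive makespan bound and, chiefly, the matching hardness result. That result holds even when the spacing is maintained by an entire plan, not only by its endpoints.

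**Token Sliding** is the sequential version of 1IUMAPF (Hearn and Demaine 2005). It is polynomial on trees (Demaine et al. 2015), bipartite distance-hereditary graphs (Fox-Epstein et al. 2015), and block graphs (Francis and Prabhakaran 2024). It is PSPACE-complete at treewidth two (Banerjee and Hoang 2026). Hoang (2023) studied larger distances, left trees open for every $r\ge2$, and conjectured that they are polynomial.

Section 6 builds on two earlier ideas. Francis and Prabhakaran assign capacities to the branches of a block graph. Bartier, Bousquet, and Mouawad (2023) introduced *black holes*, regions that absorb any number of agents, on which the compression of Suzuki et al. rests.

**Approximate Reconfiguration.** PSPACE-hardness of approximation is known for objectives such as the fraction of constraints kept satisfied (Hirahara and Ohsaka 2024). Those results use probabilistically checkable proofs. Our gap is a metric one and comes from a direct reduction.

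## 4 Planning with Half the Radius

**Concept.** Suppose that $S$ and $T$ are each distance-$2r$ independent. We assume nothing about distances between a start and a target. If another start lies within distance $r$ of an agent's shortest path, then that start is strictly closer to the agent's target than the agent's own start is. A symmetric statement holds for targets. A cycle of agents obstructing each other would therefore yield a better assignment.

**Algorithm.** Compute an assignment $(s_i,g_i)_{i\in[1,n]}$ of starts to targets that minimizes $\sum_i (n+1)^{\mathrm{dist}(s_i,g_i)}$. Fix a shortest path $P_i$ from $s_i$ to $g_i$. For $j\ne i$, draw an arc $j\to i$ if
$$\mathrm{dist}(s_j,P_i)\le r\quad\text{or}\quad \mathrm{dist}(g_i,P_j)\le r.$$
Move the agents along their paths, one after another, in a topological order of these arcs.

**Lemma 1.** *Let $r\ge0$, and let $S$ and $T$ each be distance-$2r$ independent. Then the arcs form no directed cycle, and the algorithm returns in polynomial time a sequential $r$-plan with at most $n\cdot\ell(S,T)$ steps.*

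To shorten the plan, we let all agents travel at once after suitable initial delays. We invoke Lemma 1 only during the few time steps at which they crowd together.

**Theorem 1.** *Let $G$ be connected, let $r\ge0$, and let $S$ and $T$ each be distance-$2r$ independent. Then an $r$-plan of makespan at most $\ell(S,T)+O((r+1)n^3)$ can be computed in polynomial time.*

The hypothesis holds in particular whenever a $2r$-plan exists.

## 5 Hardness below Factor Two

We first construct graphs on which all radii from $r$ to $2r-1$ give the same combinatorial game. We then show that this game is PSPACE-hard.

**Rooms and doors.** A *building* consists of *rooms*, *doors*, and an incidence relation between them. A door may be incident with many rooms. Given a set $Z$ of occupied rooms, a *hop* replaces $A\in Z$ by $A'\notin Z$. It requires a door that is incident with both $A$ and $A'$ and with no other room of $Z$.

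Fix $r\ge1$. We turn a building into a graph $G_r$ as follows.

1. For each room, take the words of length $r$ over the alphabet consisting of $0$ and the doors of that room. Join two words if they differ in exactly one position. The word $0^r$ is the *home* of the room.
2. For each door $p$, identify the words $p^r$ of all rooms incident with $p$ into one *door vertex*, also called $p$. Merge parallel edges.

For fixed $r$, this graph has polynomial size. Each room has diameter at most $r$, so it holds only one agent in an $r$-plan. Yet an agent can walk from its home to one door while keeping distance $r$ from all other doors.

**Lemma 2.** *Let $Z,Z'$ be sets of $n$ rooms, and let $S,T$ be their sets of homes in $G_r$.*

*(a) If hops transform $Z$ into $Z'$, there is a sequential $(2r-1)$-plan from $S$ to $T$.*

*(b) If there is an $r$-plan from $S$ to $T$, hops transform $Z$ into $Z'$.*

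**Encoding constraint logic.** We use the following theorem of Hearn and Demaine (2005). Take a cubic graph with edge weights in $\{1,2\}$, and call an orientation *legal* if every vertex has incoming weight at least two. It is PSPACE-complete to decide whether one legal orientation can be turned into another by reversing one edge at a time, keeping the orientation legal.

Regard the $m$ edges as Boolean variables. In a legal orientation, an edge $v$ may be reversed exactly when both its ends receive weight at least two from other edges. A *key* of $v$ is an assignment $\kappa$ to the edges adjacent to $v$ for which this holds. Each variable has at most 16 keys.

Put $M=m+2$. The building has a room $(v,i,\beta)$ for every variable $v$, index $i\in[1,M]$, and value $\beta\in\{0,1\}$. For every $v$, $i$, and key $\kappa$ of $v$, it has a door $(v,i,\kappa)$ incident with

- the two rooms $(v,i,0)$ and $(v,i,1)$, and
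- all rooms $(u,j,1-\kappa(u))$, where $u$ is adjacent to $v$ and $j\in[1,M]$.

One further door is incident with every room. It makes $G_r$ connected and can never be used for a hop. An orientation $\sigma$ is represented by $Z_\sigma=\{(v,i,\sigma(v)) : v \text{ a variable},\ i\in[1,M]\}$.

The difficulty is that an agent meant to block a door can also leave through it, so agents do leak between variables. The $M$ copies ensure that a leak never changes a majority value illegally.

**Lemma 3.** *For legal orientations $\sigma$ and $\sigma'$, legal reversals transform $\sigma$ into $\sigma'$ if and only if hops transform $Z_\sigma$ into $Z_{\sigma'}$.*

**Theorem 2.** *For every fixed $r\ge1$, it is PSPACE-hard to distinguish instances that have a sequential $(2r-1)$-plan from instances that have no $r$-plan. This holds even when $S$ and $T$ are each distance-$(2r-1)$ independent.*

For fixed $1\le r\le R$, distinguishing "an $R$-plan exists" from "no $r$-plan exists" is thus polynomial if $R\ge2r$ and PSPACE-hard otherwise. In particular, the separation in Theorem 1 cannot be lowered by one.

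**Corollary 1.** *On connected graphs, a plan that maintains at least half the clearance can be computed in polynomial time. For every fixed $\varepsilon\in(0,1]$, approximating the clearance within a factor $2-\varepsilon$ is PSPACE-hard, even on graphs of maximum degree three.*

## 6 Exact Algorithm for Trees

In this section, either $G$ is a tree and $r\ge1$, or $G$ is distance-hereditary and $r\ge2$. Put $d=r+1$. We assume that $S$ and $T$ are distance-$r$ independent, since otherwise there is no plan. In particular $N\ge3$ and $r<N$.

**Concept.** Seen from outside, a branch of a tree behaves like a dead-end corridor. It can release agents down to some number and absorb them up to some number. Only when it is full must an agent remain near its entrance.

These numbers depend on each other across the tree, because a branch may have to release agents before it can pack them more tightly. We compute them as a least fixed point.

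**Decomposition.** Every connected distance-hereditary graph with at least two vertices arises from one edge by adding pendant vertices and twins (Bandelt and Mulder 1986). Such a sequence can be found in polynomial time, and trees need only pendant vertices.

Start with a tree $\mathcal D$ consisting of the first edge. When $v$ is added as a pendant vertex at $u$ or as a twin of $u$, replace the leaf $u$ of $\mathcal D$ by a node with leaves $u$ and $v$. In the end, $\mathcal D$ has leaf set $V$ and inner nodes of degree three. By induction, each edge of $\mathcal D$ divides $V$ into two parts such that the edges of $G$ between them form a complete bipartite graph.

An inner node $\nu$ partitions $V$ into three *sides* $B_0,B_1,B_2$. Let $q_{ij}=\mathrm{dist}(B_i,B_j)$, and let $k_\nu(X)=(|X\cap B_i|)_{i=0,1,2}$. The *depth* of a vertex $x$ in a side $B$ is $\mathrm{dist}(x,V\setminus B)$. For a set $X$, let $\mathrm{dep}_B(X)$ be the minimum of $d$ and the depths of the vertices of $X\cap B$.

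**Types.** A *type* is an integer triple $(a,b,\delta)$ with $0\le a\le b\le n$ and $1\le\delta\le d$. Its *depth function* is
$$D(k)=d\quad(a\le k<b),\qquad D(b)=\delta.$$
A configuration $X$ *fits* a side $B$ of this type if $k=|X\cap B|$ lies in $[a,b]$ and $\mathrm{dep}_B(X)\le D(k)$.

We write $(a,b,\delta)\preceq(a',b',\delta')$ if $a'\le a$ and $(b,\delta)\le(b',\delta')$ lexicographically. The largest type, $(0,n,d)$, plays the role of a black hole.

**Local graphs.** Suppose each side $B_i$ at $\nu$ has a type $(a_i,b_i,\delta_i)$ with depth function $D_i$. A *state* is an integer vector $k$ with $a_i\le k_i\le b_i$ and $k_0+k_1+k_2=n$. For $\{i,j,l\}=\{0,1,2\}$, the *transfer* $i\to j$ moves one unit from $k_i$ to $k_j$. It is allowed if
$$q_{ij}=1,\qquad k_i>a_i,\qquad k_j<b_j,\qquad D_l(k_l)=d. \tag{1}$$
Transfers are reversible. Let $K_\nu$ be the set of states reachable from $k_\nu(S)$.

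**Update rule.** Let $U=B_1\cup B_2$ be a side of an inner node adjacent to $\nu$. Call a transfer *open* if it is allowed when the type of $B_0$ is replaced by $(0,n,d)$. Let $K_\nu^+$ consist of $K_\nu$ and all states obtained from $K_\nu$ by one open transfer involving $B_0$. Define
$$|k|=k_1+k_2,\qquad \mathrm{top}(k)=\min\{d,\ D_1(k_1)+q_{01}-1,\ D_2(k_2)+q_{02}-1\}.$$
To *update* $U$ is to give it the type $(a,b,\delta)$ with
$$a=\min_{k\in K_\nu^+}|k|,\qquad (b,\delta)=\operatorname*{lexmax}_{k\in K_\nu^+}\ (|k|,\mathrm{top}(k)).$$

**Algorithm.**

1. Give each one-vertex side the type $(0,1,1)$. Give every other side $B$ the type $(|S\cap B|,|S\cap B|,\mathrm{dep}_B(S))$.
2. Make a depth-first *tour* of the inner nodes, starting and ending at a fixed root. Whenever the tour goes from $\nu$ to $\mu$, update the side of $\mu$ that lies toward $\nu$.
3. Repeat step 2 until an entire tour changes no type.

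The final types and sets $K_\nu$ form the *closure* of $S$. We compute the closure of $T$ in the same way, and accept if the two closures coincide.

**Theoretical analysis.** The closure is a complete invariant of reachability.

**Lemma 4.** *The algorithm stops after $O(rnN)$ tours. If an $r$-plan from $S$ to $T$ exists, their closures coincide.*

**Lemma 5.** *If the closures coincide, a sequential $r$-plan with $O(rn^3N^3)$ steps can be constructed in polynomial time.*

**Theorem 3.** *On trees with $r\ge1$, and on connected distance-hereditary graphs with $r\ge2$, one can decide $r$IUMAPF in polynomial time, with $r$ and $n$ part of the input. If an $r$-plan exists, a sequential one can be constructed in polynomial time.*

Sequential and parallel moves therefore give the same reachability on these graphs, and Hoang's conjecture follows. Trying all radii computes the clearance on trees exactly.

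## 7 Conclusion

Unless P = PSPACE, polynomial-time planning on general graphs costs exactly a factor of two in clearance, while on trees it costs nothing. Our hard instances are not planar in general, so the best ratio on grid maps remains to be determined. The plans of Theorem 3 need not have optimal makespan, and we do not know whether the additive term in Theorem 1 can be made linear in $n$.

# Appendix

## A Omitted proofs in Section 4

**Proof of Lemma 1.** The costs have $O(N\log n)$ bits, so the Hungarian method finds the assignment in polynomial time. Put $\rho_i=\mathrm{dist}(s_i,g_i)$ and $\ell=\ell(S,T)$. Some assignment costs at most $n(n+1)^\ell<(n+1)^{\ell+1}$, so $\rho_i\le\ell$ for every $i$.

Consider an arc $j\to i$. If $x\in P_i$ is within distance $r$ of $s_j$, then $\mathrm{dist}(s_i,x)\ge r+1$, because $\mathrm{dist}(s_i,s_j)\ge2r+1$. Hence
$$\mathrm{dist}(s_j,g_i)\le r+\mathrm{dist}(x,g_i)<\rho_i.$$
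If instead $x\in P_j$ is within distance $r$ of $g_i$, then $\mathrm{dist}(x,g_j)\ge r+1$, and so $\mathrm{dist}(s_j,g_i)<\rho_j$.

Suppose there is a directed cycle, and let $\rho$ be the largest $\rho_i$ on it. Reassign $s_j$ to $g_i$ for each arc $j\to i$ of the cycle. The new pairs cost at most $n(n+1)^{\rho-1}<(n+1)^\rho$ in total, which contradicts optimality.

Now consider the period during which agent $i$ moves. An earlier agent $j$ stands on $g_j$, and there is no arc $i\to j$. A later agent $j$ stands on $s_j$, and there is no arc $j\to i$. In both cases $j$ is more than $r$ away from $P_i$. Thus every step preserves independence. There are $\sum_i\rho_i\le n\ell$ steps. ∎

**Proof of Theorem 1.** Let $P_i(x)$ be the vertex at position $x\in[0,\rho_i]$ on $P_i$. For two agents $i\neq j$, call $(x,y)$ *close* if $\mathrm{dist}(P_i(x),P_j(y))\le2r$, and call $x-y$ its *lag*. Both paths are shortest, so any two close pairs satisfy
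$$\min\bigl\{|(x-y)-(x'-y')|,\ |(x+y)-(x'+y')|\bigr\}=\bigl||x-x'|-|y-y'|\bigr|\le4r. \tag{2}$$

Call a lag *heavy* if more than $4r+1$ close pairs have it. If $h$ is heavy, two close pairs of lag $h$ have sums differing by more than $8r$. The sum of any close pair then differs from one of these two sums by more than $4r$. By (2), its lag is within $4r$ of $h$. So each pair of agents has at most $8r+1$ heavy lags.

Put $\theta=(8r+1)(n-1)$. Choose delays $\theta_i\in[0,\theta]$ greedily, so that $\theta_j-\theta_i$ is never a heavy lag for $i,j$. Consider the schedule in which agent $i$ waits until time $\theta_i$, follows $P_i$ without stopping, and then parks. It ends by time $\theta+\ell$.

Call a time *crowded* if two agents are within distance $2r$. From time $\theta$ on, each agent is running or parked, and we count crowded times by pairs:

- Two parked agents cause none.
- Two running agents cause at most $4r+1$, by the choice of delays.
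- A running agent and a parked agent cause at most $4r+1$, because a shortest path has at most that many vertices in a ball of radius $2r$.

Including the times before $\theta$, there are $O((r+1)n^2)$ crowded times. The first and last times are not crowded.

A maximal run of $b$ crowded times lies between two distance-$2r$ independent configurations at bottleneck distance at most $b+1$. Replace this part of the schedule by the plan of Lemma 1, which has at most $n(b+1)\le2nb$ steps. The replacement may permute the agents, which is harmless because they are unlabeled. The result is an $r$-plan of makespan at most $\ell+O((r+1)n^3)$. ∎

## B Omitted proofs in Section 5

**Proof of Lemma 2.** Every edge of $G_r$ belongs to a room, and rooms share only door vertices. A path with no door vertex in its interior therefore lies in one room. Within a room, a path to $p^r$ from a word without the letter $p$ has length at least $r$. In particular, distinct homes are at least $2r$ apart.

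*(a)* To execute a hop from $A$ to $A'$ through $p$, the agent changes its letters from $0$ to $p$ one at a time in $A$. It then changes them back to $0$ in $A'$.

Let $x$ be any position on this walk. Let $y$ be the home of another occupied room $C$, which is not incident with $p$. A path from $x$ to $y$ enters $C$ through a door vertex other than $p$. Let $p'$ be the first door vertex other than $p$ on the path.

Consider the portion that ends at $p'$ and starts at the preceding visit to $p$, or at $x$ if there is no such visit. It lies in one room and starts at a word over $\{0,p\}$, so it has length at least $r$. The portion from the last door vertex to $y$ also has length at least $r$. The two portions share no edge, so $\mathrm{dist}(x,y)\ge2r$.

*(b)* In an $r$-plan no room ever contains two agents. Here an agent on a door vertex counts as being in every room incident with that door.

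For each agent $i$ and time $t$ before the last, choose a room $A_i^t$ containing its positions at both times $t$ and $t+1$. For fixed $t$ these rooms are distinct. A home belongs to only one room, so the first set of rooms is $Z$ and the last is $Z'$.

Suppose $A_i^{t-1}\ne A_i^t$. Then at time $t$ agent $i$ stands on a door $p$ incident with both rooms. For $j\ne i$, the rooms $A_j^{t-1}$ and $A_j^t$ contain agent $j$ at time $t$, so neither is incident with $p$. The room changes at time $t$ can therefore be performed one by one as hops. ∎

**Proof of Lemma 3.** Suppose $v$ is reversed while its key $\kappa$ holds. All rooms $(u,j,1-\kappa(u))$ are then empty. The $M$ agents of $v$ can hop through the doors $(v,i,\kappa)$ in turn, which proves the forward direction.

For the converse, consider any sequence of hops from $Z_\sigma$. Let $\#(v,\beta)$ be the number of occupied rooms of the form $(v,i,\beta)$. Call $(v,i)$ *full* if both $(v,i,0)$ and $(v,i,1)$ are occupied.

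*Each variable always has at most one full pair.* Initially there are none. Suppose a hop into $(v,i,\beta)$ makes $(v,i)$ full. Its door is not incident with $(v,i,1-\beta)$, since another agent occupies that room. The door therefore belongs to another variable and is incident with all rooms $(v,j,\beta)$. Thus $\#(v,\beta)=1$ after the hop, and no other pair of $v$ is full.

It follows that the rooms of each variable hold at most $M+1$ agents. There are $mM$ agents in total, so the rooms of each variable hold at least
$$mM-(m-1)(M+1)=3$$
agents. Define $\mathrm{val}(v)=1$ if $\#(v,1)>\#(v,0)$, and $\mathrm{val}(v)=0$ otherwise. Then
$$\#(v,\beta)\le1\quad\Longrightarrow\quad \mathrm{val}(v)=1-\beta. \tag{3}$$

Consider a hop through $(v,i,\kappa)$. Both before and after it, exactly one room incident with this door is occupied. By (3), every $u$ adjacent to $v$ satisfies $\mathrm{val}(u)=\kappa(u)$ at both times. The hop affects only the rooms of $v$ and of these variables.

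So either $\mathrm{val}$ is unchanged, or only $v$ is reversed and one of its keys holds. Since $\mathrm{val}$ starts at $\sigma$ and ends at $\sigma'$, we obtain a sequence of legal reversals. ∎

**Proof of Theorem 2.** Construct $G_r$ from the building in Section 5, and let $S,T$ be the homes of $Z_\sigma,Z_{\sigma'}$. Distinct homes are at least $2r$ apart. The claim now follows from Lemmas 2 and 3. ∎

**Proof of Corollary 1.** Let $R$ be the largest integer for which both $S$ and $T$ are distance-$R$ independent. The clearance is at most $R+1$. Theorem 1 gives a plan that maintains distance $\lfloor R/2\rfloor+1\ge(R+1)/2$.

For hardness, take an instance from Theorem 2. Let $\Delta$ be the maximum degree of its graph $G$, and put $\Lambda=r\Delta$. Replace each vertex $v$ by a path $H_v$ with one vertex for each incident edge. Replace each edge by a path of length $\Lambda$ between the corresponding vertices. The resulting graph $G'$ has maximum degree three. Represent each start or target $v$ by a fixed vertex of $H_v$.

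A sequential $(2r-1)$-plan lifts to $G'$ move by move. Any path between two agents then traverses at least $2r$ entire edge paths. So the clearance in $G'$ is at least $2r\Lambda=2r^2\Delta$.

Conversely, let $\pi$ map $H_v$ to $v$, and map each inner vertex of an edge path to a nearer end of that edge. Adjacent vertices have equal or adjacent images, and
$$\mathrm{dist}_{G'}(x,y)\le(\Lambda+\Delta)\bigl(\mathrm{dist}_G(\pi(x),\pi(y))+1\bigr).$$
A plan in $G'$ with all pairwise distances above $(\Lambda+\Delta)(r+1)$ therefore projects to an $r$-plan in $G$. If $G$ has no $r$-plan, the clearance in $G'$ is at most $(r+1)^2\Delta$.

The ratio $2r^2/(r+1)^2$ exceeds $2-\varepsilon$ for a sufficiently large constant $r$. ∎

## C Omitted proofs in Section 6

All configurations in this section are distance-$r$ independent.

### C.1 Distances across sides

Let $x$ lie in a side $B$, and let $y\notin B$. The edges leaving $B$ form a complete bipartite graph, so
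$$\mathrm{dist}(x,y)=\mathrm{dist}(x,V\setminus B)+\mathrm{dist}(y,B)-1.$$
Applying this twice gives the following.

**Observation 1.** Let $B_i,B_j$ be different sides at a node. If $x\in B_i$ has depth $\alpha$ and $y\in B_j$ has depth $\beta$, then
$$\mathrm{dist}(y,B_i)=\beta+q_{ij}-1,\qquad \mathrm{dist}(x,y)=\alpha+\beta+q_{ij}-2.$$
Consequently, for $U=B_1\cup B_2$,
$$\mathrm{dep}_U(X)=\min\{d,\ \mathrm{dep}_{B_1}(X)+q_{01}-1,\ \mathrm{dep}_{B_2}(X)+q_{02}-1\}. \tag{4}$$
Since $G$ is connected, $\min\{q_{il},q_{jl}\}=1$ whenever $\{i,j,l\}=\{0,1,2\}$.

**Observation 2.** In one step, at most one agent enters or leaves a given side.

Indeed, the endpoints of the edges leaving the side are pairwise within distance two, which settles $r\ge2$. In a tree these edges form a star, say with center $u$. If $u$ is occupied, no other endpoint is. Otherwise every crossing agent moves to $u$, so there is at most one.

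**Lemma 6.** *If $X\to X'$ is a step and both configurations fit the three sides at $\nu$, then $k_\nu(X)$ and $k_\nu(X')$ are equal or differ by an allowed transfer.*

*Proof.* Any two crossings among three sides involve a common side. By Observation 2, at most one agent changes sides. Suppose it goes from $B_i$ to $B_j$. The first three conditions of (1) are then immediate.

The agent has depth one both before and after the step. If $q_{il}=1$, Observation 1 gives $\mathrm{dep}_{B_l}(X)=d$. Otherwise $q_{jl}=1$, and it gives $\mathrm{dep}_{B_l}(X')=d$. Both configurations fit $B_l$, so $D_l(k_l)=d$. ∎

### C.2 Proof of Lemma 4

*Termination.* Enlarging a type widens its range of counts and does not decrease its depth function. All states and transfers are preserved, and $\mathrm{top}$ does not decrease. Hence the result of an update is monotone in the current types.

Initially $S$ fits every side and $k_\nu(S)\in K_\nu$. By (4), each type is at most the value its update would give. Monotonicity preserves this property after every update, so the types and the sets $K_\nu$ only grow. Each of the $O(N)$ types increases at most $n+d(n+1)$ times, which gives $O(rnN)$ tours.

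*Invariance.* Fix the closure of $S$. We claim that every configuration $X$ reachable from $S$ fits every side and satisfies $k_\nu(X)\in K_\nu$ for all $\nu$. This is true for $S$. Assume it for $X$, and let $X\to X'$ be a step.

We show that $X'$ fits each side $U$, by induction on $|U|$. Every configuration fits the one-vertex sides. Otherwise $U=B_1\cup B_2$ at some node $\nu$, and $X'$ fits $B_1$ and $B_2$. There are three cases.

1. *An agent enters or leaves $U$.* Apply Lemma 6 with type $(0,n,d)$ on $B_0$, which every configuration fits. This gives $k_\nu(X')\in K_\nu^+$. By (4), $\mathrm{dep}_U(X')\le\mathrm{top}(k_\nu(X'))$. Updating $U$ does not change its type, so $X'$ fits $U$.
2. *No agent does, and $\mathrm{dep}_U(X')\le \mathrm{dep}_U(X)$.* Then $X'$ fits $U$ because $X$ does.
3. *No agent does, and $\mathrm{dep}_U(X')>\mathrm{dep}_U(X)$.* By the distance formula, $X''=(X'\cap U)\cup(X\cap B_0)$ is independent. It is one step from $X$ and fits all three sides at $\nu$. Lemma 6 gives $k_\nu(X'')\in K_\nu$. As in the first case, $X''$ fits $U$, and therefore so does $X'$.

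Thus $X'$ fits every side. Lemma 6 now gives $k_\nu(X')\in K_\nu$ for all $\nu$, proving the claim.

*Comparison.* Suppose $T$ is reachable from $S$. By the claim, the final types for $S$ are at least the initial types for $T$. Under those final types, $k_\nu(T)$ and $k_\nu(S)$ reach the same states. So those types are also a fixed point of the updates for $T$.

By monotonicity, the run for $T$ never exceeds them. Plans are reversible, so the opposite inequality holds too. The final types therefore agree, and hence so do the sets $K_\nu$. ∎

### C.3 Stacks

A *stack* of type $(a,b,\delta)$ on a side $B$ is a chain $Y_a\subset\dots\subset Y_b\subseteq B$ of distance-$r$ independent sets with two properties:

- $|Y_m|=m$ and $\mathrm{dep}_B(Y_m)\ge D(m)$ for every $m\in[a,b]$.
- For $m>a$, there is a *route* from the vertex of $Y_m\setminus Y_{m-1}$ to a vertex of depth one. The route is a path inside $B$ that stays at distance at least $d$ from $Y_{m-1}$.

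Suppose the three sides at $\nu$ have stacks $Y^0,Y^1,Y^2$ of their current types. For $k\in K_\nu$, put
$$X(k)=Y^0_{k_0}\cup Y^1_{k_1}\cup Y^2_{k_2}.$$

**Lemma 7.** *For $k\in K_\nu$, the set $X(k)$ is distance-$r$ independent. An allowed transfer from $k$ to $k'$ can be executed from $X(k)$ to $X(k')$ by fewer than $N$ moves of one agent.*

*Proof.* For $k=k_\nu(S)$, each stack set has $\mathrm{dep}$ at least that of $S$ in its side, since $S$ fits. Independence then follows from Observation 1. Any other state of $K_\nu$ results from a transfer. After a transfer, two of the three sides have $\mathrm{dep}$ equal to $d$, which again gives independence.

For a transfer $i\to j$, the last agent of $Y^i_{k_i}$ follows its route. It then steps to the end of the route for $Y^j_{k_j+1}$, which is adjacent by Observation 1, and follows that route backwards. The three stationary sets $Y^i_{k_i-1}$, $Y^j_{k_j}$, and $Y^l_{k_l}$ are each at distance at least $d$ from everything outside their own side. Inside $B_i$ and $B_j$, the routes keep the required distance. ∎

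**Lemma 8.** *From stacks on $B_1$ and $B_2$ of their current types, one can construct in polynomial time a stack on $U=B_1\cup B_2$ of its updated type $(a,b,\delta)$. Its sets have the form $Y^1_{z^m_1}\cup Y^2_{z^m_2}$ for vectors $z^m$ with $|z^m|=m$, and $z^m\in K_\nu$ for $m=|S\cap U|$. The construction depends only on the types, the set $K_\nu$, and the two given stacks.*

*Proof.* All ties below are broken lexicographically. Choose $z^b\in K_\nu^+$ attaining $(b,\delta)$. The set $Y^1_{z^b_1}\cup Y^2_{z^b_2}$ is independent, by the argument of Lemma 7. By (4), its $\mathrm{dep}_U$ is at least $\delta$.

Suppose $z=z^m$ has been chosen, is connected to $K_\nu^+$ by open transfers, and has $m>a$. Allowed transfers are open, so $K_\nu^+$ is connected by open transfers. Hence some sequence of open transfers from $z$ reduces $|k|$ below $m$.

Consider the first transfer in this sequence that takes a coordinate $k_j$, with $j\in\{1,2\}$, below $z_j$. Let $i$ be the other index in $\{1,2\}$. Just before that transfer, $k_j=z_j>a_j$ and $k_i\ge z_i$.

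If the transfer is $j\to0$, then $q_{0j}=1$ and $D_i(k_i)=d$, so $D_i(z_i)=d$. If it is $j\to i$, then $q_{ij}=1$ and $z_i\le k_i<b_i$, so again $D_i(z_i)=d$. Thus one of the following holds at $z$.

- $q_{0j}=1$, and the transfer $j\to0$ is open.
- $q_{0j}>1$, so $q_{0i}=1$, and the transfers $j\to i$ and $i\to0$ are open in succession.

Find an index $j$ with one of these properties, and let $z^{m-1}$ be the resulting vector. In either case it decreases $z_j$ by one and leaves $z_i$ unchanged. Both parts of the smaller set have $\mathrm{dep}$ equal to $d$, so the same is true in $U$.

In the first case, the route in $B_j$ already ends at depth one in $U$. In the second case, extend it by one edge to the end of the route for $Y^i_{z_i+1}$, which has depth one in $U$. As in Lemma 7, the route stays at distance at least $d$ from the remaining agents. Repeating down to $m=a$ gives the stack.

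It remains to ensure membership in $K_\nu$. Let $m^-$ and $m^+$ be the least and greatest values of $|k|$ on $K_\nu$. If $z^b\in K_\nu$, then $b=m^+$.

Otherwise, by maximality of $b$, the vector $z^b$ arises from some $y\in K_\nu$ by an open transfer $0\to i$. This transfer is not allowed, which forces $y_0=a_0$. Hence $|y|=m^+=b-1$. In this case we choose $z^{b-1}=y$, using the reverse transfer. Either way, $z^{m^+}\in K_\nu$.

Finally, suppose $z^m\in K_\nu$ and $m>m^-$. Then $z^m_0=n-m<n-m^-\le b_0$, so $D_0(z_0^m)=d$. The one or two open transfers leading to $z^{m-1}$ are therefore allowed. By induction, $z^m\in K_\nu$ for all $m\in[m^-,m^+]$, and this interval contains $|S\cap U|$. ∎

### C.4 Proofs of Lemma 5 and Theorem 3

We move the agents while running the algorithm for $S$. Each side with more than one vertex is the union of two sides at a neighboring node, which we call its *parts*. When the tour is at $\nu$, call the three sides at $\nu$, their parts, the parts of those, and so on, *active*. We maintain the following.

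1. Every active side has a stack of its current type.
2. If an active side $B$ has parts at node $\mu$, then its stack set of size $|S\cap B|$ is a union of stack sets of those parts, and the corresponding count vector lies in $K_\mu$.
3. The agents occupy $X(k_\nu(S))$.

Initially, give each side $\{v\}$ the stack $\emptyset\subset\{v\}$, and give every other active side $B$ the single set $S\cap B$. All three conditions hold.

Suppose the tour goes from $\nu$ to $\mu$. Let $B_0$ be the side of $\nu$ toward $\mu$, and let $U=V\setminus B_0$. Update $U$ and build its stack by Lemma 8. Use Lemma 7 to move from $X(k_\nu(S))$ to $X(z^m)$, where $m=|S\cap U|$.

The agents now occupy a stack set of $U$ and the stack set of $B_0$ of size $|S\cap B_0|$. By condition 2, this is the configuration of a state in $K_\mu$. Apply Lemma 7 at $\mu$ to reach $X(k_\mu(S))$.

The side $U$ has become active, $B_0$ has ceased to be active, and no other active stack or type has changed. Since the sets $K$ only grow, all three conditions persist.

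Do the same for $T$, and suppose the closures coincide. In the last tour of each run, all types and sets $K_\nu$ have their final values. That tour rebuilds the stack of every side with more than one vertex that is active at the root, and it does so after treating its parts. By the last assertion of Lemma 8 and induction from the one-vertex sides, the two runs end with identical stacks.

At the root $\nu$, the states $k_\nu(S)$ and $k_\nu(T)$ lie in the same set $K_\nu$. Lemma 7 connects the two final configurations. Appending the reverse of the run for $T$ gives a sequential $r$-plan from $S$ to $T$.

There are $O(rnN)$ tours, each with $O(N)$ changes of node. A local graph has $O(n^2)$ states, so each change needs $O(n^2)$ transfers of fewer than $N$ moves. The plan therefore has $O(rn^3N^3)$ steps, and all computations take polynomial time. This proves Lemma 5. Together with Lemma 4, it proves Theorem 3. ∎
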